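\documentclass[a4paper, 10pt, twoside]{amsart}

\usepackage{amsmath, amssymb, mathtools, enumitem}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Nz}{\mathbb{N}_0}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Let}{\coloneqq}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\secref}[1]{\S\ref{#1}}
\newcommand{\RemarkEnd}{\hspace{\stretch{1}}{$\vartriangleleft$}}
\newcommand{\ExampleEnd}{\hspace{\stretch{1}}{$\triangle$}}
\newcommand{\DefEnd}{\hspace{\stretch{1}}{$\lozenge$}}
\newcommand{\AssumptionEnd}{\hspace{\stretch{1}}{$\diamondsuit$}}

\numberwithin{equation}{section}
\swapnumbers
\newtheorem{theorem}[equation]{Theorem}
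\newtheorem{lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}
\newtheorem{example}[equation]{Example}
\newtheorem{assumption}[equation]{Assumption}

\title[Optimality without Value Iteration]{Control up to a Hitting Time: Optimality without Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of a theorem of Chatterjee, Cinquemani, Chaloulos and Lygeros on minimizing an expected discounted cost until a Markov control process on a Borel space hits a target set. The theorem assumes compact action sets, a nonnegative lower semicontinuous cost, and a transition kernel that is strongly Feller in the state-action pair. It asserts that the value function is the minimal nonnegative measurable solution of the Bellman equation, and that some deterministic stationary policy is optimal. The usual proof passes to the limit in value iteration. We take instead a single supremum over the measurable minorants of the value function, so that no finite-horizon problem is solved and no limit is exchanged with a minimum.
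\end{abstract}

\maketitle

\section{Introduction}
\label{s:intro}

Infinite-horizon dynamic programming on Borel spaces goes back to Blackwell~\cite{Bla} and Strauch~\cite{Str}. Its basic difficulty is that the value function $V^\star$ is an infimum over uncountably many policies. It need not be Borel measurable, and yet the Bellman equation integrates it. For bounded discounted costs, under conditions that provide measurable minimizers, the contraction principle resolves this difficulty; see~\cite{Lig} for a concise account. A recent theory~\cite{PSY} replaces contractivity by global stability of the policy operators. Neither property is guaranteed when the cost is only known to be nonnegative.

Chatterjee, Cinquemani, Chaloulos and Lygeros~\cite{CCCL} met such costs in the design of recovery strategies for model-predictive control, where a discounted cost accrues until the state enters a target set. Their main result~\cite[Theorem~3.7]{CCCL} assumes compact action sets, a nonnegative lower semicontinuous cost and a strongly Feller kernel. It identifies $V^\star$ as the minimal nonnegative measurable solution of the Bellman equation and provides an optimal deterministic stationary policy. Their proof, in six lemmas, follows the classical route of Sch\"al~\cite{Sch}, Bertsekas~\cite{Ber}, and Hern\'andez-Lerma and Lasserre~\cite[\S4.2]{HL}. One constructs the value iterates, bounds them by $V^\star$, and uses compactness to move their limit inside the minimum over actions. This is the shortest earlier route known to us. Alternatively, one may turn the target into a cost-free absorbing state and quote the classical theorems, or the theory of universally measurable policies~\cite[Chapter~9]{BS}, but the work is then contained in the quoted results.

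In this article we prove the same theorem, under the same hypotheses, without value iteration. The strong Feller property makes the integral of every nonnegative measurable function lower semicontinuous in the state-action pair. Unlike measurability, lower semicontinuity is preserved by \emph{arbitrary} suprema. We may therefore integrate all the nonnegative measurable minorants of $V^\star$, take the supremum, add the cost, and minimize over actions, before anything is known about $V^\star$. The outcome is again one of the minorants, and this forces the minimizing selector to be optimal.

The argument has several antecedents. Taking the supremum of a family and showing that it remains in the family is the pattern of Perron's method and of the Knaster--Tarski theorem~\cite{Tar}, which Kamihigashi~\cite{Kam} applied to deterministic dynamic programming. Closest in spirit are two continuous-time techniques. The stochastic Perron method of Bayraktar and S\^{\i}rbu~\cite{BaSi} encloses the value function between semicontinuous envelopes, and the weak dynamic programming principle of Bouchard and Touzi~\cite{BT} integrates regular minorants in place of the value function. Outer and lower integrals of nonmeasurable functions appear in discrete-time dynamic programming in~\cite{SB, MS}. Our two lemmas are standard arguments, credited where they occur. The contribution is the use of the envelope~\eqref{e:envelope} in place of value iteration, which we have not seen elsewhere.

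The model is described in~\secref{s:prelims}, together with Novikov's theorem on Borel sets with compact sections. Apart from basic measure theory and the construction of the process, this is the only result that we quote. The theorem is stated and proved in~\secref{s:EDC}. We compare the proof with the classical one in~\secref{s:compare} and record a limitation in~\secref{s:future}.

\section{Preliminaries}
\label{s:prelims}

We write $\N \Let \{1, 2, \ldots\}$, $\Nz \Let \N\cup\{0\}$ and $r\wedge s \Let \min\{r, s\}$. A \emph{Borel space} is a Borel subset of a Polish space, and measurability always refers to Borel $\sigma$-algebras. A function $g$ with values in $[0, \infty]$ is \emph{lower semicontinuous} (l.s.c.) if all the sets $\{g\le r\}$ are closed. Such a function is measurable and attains its minimum on every nonempty compact set. The pointwise supremum of any nonempty family of l.s.c.\ functions is l.s.c., since any intersection of closed sets is closed.

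\begin{defn}
A \emph{Markov control model} is specified by Borel spaces $X$ of states and $A$ of actions, sets $A(x)\subseteq A$ of feasible actions, a stochastic kernel $Q$ on $X$ given $G \Let \{(x, a)\mid x\in X,\ a\in A(x)\}$, and a measurable cost $c:G\to\R$. The set $G$ is required to be measurable and to contain the graph of a measurable map $f_0:X\to A$.\DefEnd
\end{defn}

A \emph{policy} $\pi = (\pi_i)_{i\in\Nz}$ is a sequence of stochastic kernels $\pi_i(\cdot|h_i)$ concentrated on $A(x_i)$, where $h_i = (x_0, a_0, \ldots, x_i)\in G^i\times X$ is the history. It is \emph{Markov} if each $\pi_i(\cdot|h_i)$ depends on $x_i$ alone. The \emph{continuation} of $\pi$ after $(x, a)\in G$ is the policy $\pi^{x, a}$ given by
\[
	\pi^{x, a}_i(\cdot|h_i) \Let \pi_{i+1}(\cdot|x, a, h_i).
\]
Throughout, $\Pi$ denotes either the class of randomized Markov policies, as in~\cite{CCCL}, or the class of all policies. Both classes are closed under continuation.

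By the Ionescu-Tulcea theorem, an initial state $x$ and the kernels $\pi_0, Q, \pi_1, Q, \ldots$ determine a law $\PP^\pi_x$ for the path $(x_0, a_0, x_1, a_1, \ldots)\in G^\infty$. For measurable $Z:G^\infty\to[0, \infty]$, the expectation $\EE^\pi_x[Z]$ is measurable in $x$, and
\begin{equation}
\label{e:shift}
	\EE^\pi_x[Z] = \int_{A(x)}\pi_0(\dd a|x)\int_X Q(\dd y|x, a)\;\EE^{\pi^{x, a}}_y\bigl[Z(x, a, \cdot)\bigr].
\end{equation}
For indicators of cylinder sets these facts, including the measurability of the integrand, are read off from the iterated integrals that define $\PP^\pi_x$. The monotone class theorem gives the general case.

\begin{theorem}[Novikov; see {\cite[Theorems~28.8 and~18.18]{Kec}}]
\label{t:Novikov}
Let $Y$ and $B$ be Borel spaces, and let $E\subseteq Y\times B$ be a measurable set whose sections $E_y \Let \{b\mid (y, b)\in E\}$ are all compact, possibly empty. Then the projection $D$ of $E$ on $Y$ is measurable, and $E$ contains the graph of a measurable map from $D$ to $B$.
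\end{theorem}

\section{Expected Discounted Cost up to the Hitting Time}
\label{s:EDC}

Fix a measurable target $K\subseteq X$ and a discount factor $\alpha\in\;]0, 1]$. (In~\cite{CCCL} one has $\alpha < 1$; the proof does not need this.) Put
\[
	S \Let X\smallsetminus K, \qquad \KK \Let G\cap(S\times A), \qquad \tau \Let \inf\{i\in\Nz\mid x_i\in K\},
\]
with $\inf\varnothing = \infty$. The cost of a policy $\pi$ and the \emph{value function} are
\[
	V_\pi(x) \Let \EE^\pi_x\Biggl[\sum_{i=0}^{\tau-1}\alpha^i c(x_i, a_i)\Biggr], \qquad V^\star(x) \Let \inf_{\pi\in\Pi}V_\pi(x).
\]
Both vanish on $K$, and we regard them as functions on $S$, where they may take the value $+\infty$. A policy $\pi$ is \emph{optimal} if $V_\pi = V^\star$.

Let $\FF$ be the set of \emph{selectors}, that is, of measurable maps $f:S\to A$ with $f(x)\in A(x)$ for all $x\in S$. The deterministic stationary policy $f^\infty$ applies $f$ on $S$ and $f_0$ on $K$. The latter choice is immaterial, because actions taken from time $\tau$ onward do not affect the cost.

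\begin{assumption}
\label{a:key}
The model satisfies the following conditions:
\begin{enumerate}[label=(\roman*), leftmargin=*, widest=iii]
	\item $A(x)$ is compact for each $x\in S$;
	\item $c$ is nonnegative and l.s.c.\ on $\KK$;
	\item $Q$ is \emph{strongly Feller}: the map $(x, a)\mapsto\int_X Q(\dd y|x, a)\,g(y)$ is continuous on $\KK$ for each bounded measurable $g:X\to\R$.\AssumptionEnd
\end{enumerate}
\end{assumption}

This is~\cite[Assumption~3.6]{CCCL}, where the sublevel sets of $c(x, \cdot)$ are also required to be compact; that property follows from (i) and (ii).

Let $\MM$ be the set of measurable functions $u:S\to[0, \infty]$, and for $u\in\MM$ define
\[
	Lu(x, a) \Let c(x, a) + \alpha\int_S Q(\dd y|x, a)\,u(y), \qquad (x, a)\in\KK.
\]
The operator $L$ is monotone: $u\le u'$ implies $Lu\le Lu'$.

\begin{theorem}[{\cite[Theorem~3.7]{CCCL}}]
\label{t:EDC}
Under Assumption~{\rm\ref{a:key}} the following statements hold.
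\begin{enumerate}[label={\rm(\roman*)}, leftmargin=*, widest=iii]
	\item The value function $V^\star$ is measurable, and it is the smallest solution $\xi\in\MM$ of
	\begin{equation}
	\label{e:DCOE}
		\xi(x) = \min_{a\in A(x)}L\xi(x, a)\qquad\text{for all } x\in S.
	\end{equation}
	\item There is a selector $f_\star\in\FF$ such that
	\begin{equation}
	\label{e:greedy}
		V^\star(x) = LV^\star\bigl(x, f_\star(x)\bigr)\qquad\text{for all } x\in S.
	\end{equation}
	For any $f_\star\in\FF$, the policy $f_\star^\infty$ is optimal if and only if~\eqref{e:greedy} holds.
\end{enumerate}
\end{theorem}

\subsection*{Proof of Theorem~\ref{t:EDC}}

The total cost of a path that starts in $S$ is $c(x_0, a_0)$ plus $\alpha$ times the total cost of the shifted path, and the latter is $0$ if $x_1\in K$. Hence~\eqref{e:shift} gives
\begin{equation}
\label{e:first}
	V_\pi(x) = \int_{A(x)}\pi_0(\dd a|x)\;LV_{\pi^{x, a}}(x, a), \qquad x\in S,\ \pi\in\Pi.
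\end{equation}

We need two lemmas. The first obtains a measurable minimizer from Theorem~\ref{t:Novikov} in the manner of Brown and Purves~\cite{BP}. Note that the family $\UU$ may be uncountable.

\begin{lemma}
\label{l:select}
Let Assumption~{\rm\ref{a:key}} hold, let $\UU\subseteq\MM$ be nonempty, and put $q \Let \sup_{u\in\UU}Lu$. Then $v(x) \Let \inf_{a\in A(x)}q(x, a)$ defines a function $v\in\MM$, and some $f\in\FF$ satisfies $q(x, f(x)) = v(x)$ for all $x\in S$.
\end{lemma}
\begin{proof}
Each $L(u\wedge n)$ is l.s.c.\ on $\KK$ by Assumption~\ref{a:key}(ii)--(iii). By monotone convergence $q$ is the supremum of these functions over $u\in\UU$ and $n\in\N$, so $q$ is l.s.c. Since $A(x)$ is compact, the infimum $v(x)$ is attained. Thus, for $r\in\R$, the set $\{v\le r\}$ is the projection of $\{q\le r\}$, a measurable set with compact sections, and $v\in\MM$ by Theorem~\ref{t:Novikov}. The set $\{(x, a)\in\KK\mid q(x, a)\le v(x)\}$ is then measurable with nonempty compact sections, and the same theorem provides $f$.
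\end{proof}

The second is the usual comparison for a fixed stationary policy, which goes back to~\cite{Str}.

\begin{lemma}
\label{l:compare}
Let $c\ge 0$ on $\KK$. If $u\in\MM$ and $f\in\FF$ satisfy $Lu(x, f(x))\le u(x)$ for all $x\in S$, then $V_{f^\infty}\le u$.
\end{lemma}
\begin{proof}
Let $u_n(x) \Let \EE^{f^\infty}_x\bigl[\sum_{i < n\wedge\tau}\alpha^i c(x_i, a_i)\bigr]$. Then $u_0 = 0$, and $u_{n+1}(x) = Lu_n(x, f(x))$ on $S$ by~\eqref{e:shift}. Since $L$ is monotone, induction gives $u_n\le u$ for all $n$. By monotone convergence $u_n\uparrow V_{f^\infty}$.
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{t:EDC}}]
Apply Lemma~\ref{l:select} to
\begin{equation}
\label{e:envelope}
	\UU \Let \{u\in\MM\mid u\le V^\star\}, \qquad q \Let \sup_{u\in\UU}Lu.
\end{equation}
The family $\UU$ contains $0$, and its definition does not require $V^\star$ to be measurable. We obtain $v\in\MM$ and $f_\star\in\FF$ with
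\begin{equation}
\label{e:v}
	v(x) = \min_{a\in A(x)}q(x, a) = q\bigl(x, f_\star(x)\bigr)\qquad\text{for all } x\in S.
\end{equation}
For each $\sigma\in\Pi$, all members of $\UU$ lie below $V_\sigma$, so $q\le LV_\sigma$. Taking $\sigma = \pi^{x, a}$ in~\eqref{e:first} yields
\begin{equation}
\label{e:lower}
	V_\pi(x) \ge \int_{A(x)}\pi_0(\dd a|x)\,q(x, a) \ge v(x)\qquad\text{for all } x\in S,\ \pi\in\Pi.
\end{equation}
Thus $v$ itself belongs to $\UU$. Consequently $Lv(x, f_\star(x))\le q(x, f_\star(x)) = v(x)$, and Lemma~\ref{l:compare} gives
\[
	V^\star \le V_{f_\star^\infty} \le v \le V^\star.
\]
So $f_\star^\infty$ is optimal and $V^\star = v$ is measurable. In particular $V^\star$ is the largest member of $\UU$, whence $q = LV^\star$. Now~\eqref{e:v} says that $V^\star$ solves~\eqref{e:DCOE} and that~\eqref{e:greedy} holds.

For minimality, let $\xi\in\MM$ solve~\eqref{e:DCOE}. Lemma~\ref{l:select}, applied to the family $\{\xi\}$, gives $f\in\FF$ with $L\xi(x, f(x)) = \xi(x)$ on $S$. By Lemma~\ref{l:compare}, $V^\star\le V_{f^\infty}\le\xi$.

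Finally, any selector satisfying~\eqref{e:greedy} defines an optimal policy, by Lemma~\ref{l:compare} with $u = V^\star$. Conversely, a stationary policy $f_\star^\infty$ is its own continuation, so if it is optimal then~\eqref{e:first} for this policy is~\eqref{e:greedy}.
\end{proof}

\section{Comparison with Value Iteration}
\label{s:compare}

The classical proof also uses the first-step identity~\eqref{e:first}, Lemma~\ref{l:compare}, and Lemma~\ref{l:select} for a single function $u$. Allowing a family in Lemma~\ref{l:select} adds nothing to its proof, since a supremum over truncations is needed already for one unbounded $u$. Beyond these common ingredients, the classical proof has three steps:
\begin{enumerate}[label=(\alph*), leftmargin=*]
	\item it constructs $v_0 \Let 0$ and $v_{n+1} \Let \inf_a Lv_n(\cdot, a)$, and shows inductively that these functions are measurable and increase with $n$;
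	\item it proves $v_n\le V^\star$, by finite-horizon dynamic programming or by another induction;
	\item it proves $\lim_n\min_a Lv_n(x, a) = \min_a\lim_n Lv_n(x, a)$ by a separate compactness argument, and deduces that $\lim_n v_n$ solves~\eqref{e:DCOE}.
\end{enumerate}
In~\cite{CCCL} these steps are Lemmas~3.12 and~3.20, the first quoted from~\cite[Lemma~4.2.4]{HL} and the second relying on the identification of $v_n$ with the optimal $n$-stage cost. Here the definition~\eqref{e:envelope} and the inequality~\eqref{e:lower} replace all three, and compactness serves only to select a minimizer. We do not obtain the convergence $v_n\uparrow V^\star$, which is not part of Theorem~\ref{t:EDC}.

The interchange in (c) is not implicit in our argument, as an example of a familiar type (cf.~\cite{Str}) illustrates.

\begin{example}
Let $\alpha = 1$, $K = \{0\}$ and $S = \{s\}\cup\N$. At $s$ the action set is $\N$, which is not compact, and action $j$ leads to state $j$ at no cost. At a state $j\in\N$ the only action leads to $j-1$, at cost $1$ if $j = 1$ and at no cost otherwise. Then $V^\star = 1$ on $S$. On the other hand $v_n(j) = 0$ for $j > n$, so $v_n(s) = 0$ for all $n$, and value iteration converges to the wrong limit. The function $q$ in~\eqref{e:envelope} is constant, so~\eqref{e:v} holds for any selector. The derivation of the Bellman equation and of an optimal policy from~\eqref{e:v} therefore applies unchanged.\ExampleEnd
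\end{example}

\begin{remark}
Where we use Theorem~\ref{t:Novikov}, the proof in~\cite{CCCL} quotes a selection theorem for minimizers adapted from~\cite{Rie}. Some input of this kind is unavoidable, because the one-stage case of Theorem~\ref{t:EDC} already implies Theorem~\ref{t:Novikov}. Given $E\subseteq Y\times B$, form $X$ and $A$ by adjoining isolated points $k$ to $Y$ and $*$ to $B$. Let $K = \{k\}$, $A(k) = \{*\}$ and $A(y) = E_y\cup\{*\}$ for $y\in Y$. Let every action lead to $k$, at cost $1$ for $*$ and at no cost otherwise. Assumption~\ref{a:key} holds, the set $\{y\in Y\mid V^\star(y) = 0\}$ is the projection $D$ of $E$, and the restriction of $f_\star$ to $D$ has its graph in $E$.\RemarkEnd
\end{remark}

\section{Future Work}
\label{s:future}

Our proof uses the regularity of $c$ and $Q$ jointly in the state and the action, as assumed in~\cite{CCCL}. Value iteration also handles measurable models in which this regularity holds in the action alone~\cite{Sch}. In such models the envelope~\eqref{e:envelope} is still l.s.c.\ in the action, but the proof of Lemma~\ref{l:select} no longer shows that it is jointly measurable. We do not know an equally short argument for that case.

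\end{document}
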